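# Composition of Privacy at Risk: A Proof by Two Taylor Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private mechanism often leaks less than its worst-case privacy level allows. Dandekar, Basu and Bressan quantify this by *privacy at risk*, and their composition theorem turns it into a better guarantee for repeated releases.

We give a short, self-contained proof of that theorem. It expands one function twice by Taylor's formula. It does not decompose the mechanisms, and it invokes no divergence lemma or concentration theorem. The linear term of the resulting bound is at most half of the original one.

The original paper uses the parameter $\gamma$ in two opposite senses. We prove the theorem for every $\gamma$ in the sense used in its proof and applications. In the other sense, we show that it holds exactly when $\gamma\le 2/3$.

## 1. Introduction

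Dandekar et al. (2020) study $\epsilon_0$-differentially private mechanisms whose privacy loss stays within a smaller level $\epsilon$ with probability $\gamma$. Their main general result, Theorem 9, states that $n$ independent evaluations of such mechanisms are together $(\epsilon',\delta)$-differentially private, with

$$
\epsilon'=\epsilon_0\sqrt{2n\ln\tfrac1\delta}+n\mu,
\qquad
\mu=\gamma\epsilon(e^{\epsilon}-1)+(1-\gamma)\epsilon_0(e^{\epsilon_0}-1).
\tag{1}
$$

Their argument has four parts. It simulates each mechanism by a mixture of two others. It bounds the mean loss of each component by Lemma 3.18 of Dwork and Roth (2014). It applies Hoeffding's inequality. Finally, it borrows the passage from a tail bound to differential privacy from the proof of advanced composition. The first part is a gap, because the mixture need not exist (Section 3.2).

We work instead with the moment generating function $\varphi$ of the privacy loss. Privacy at risk bounds $\varphi''$ at $0$ and, after exchanging the two datasets, at $-1$. Since $\varphi''$ is convex, the same bound holds in between. Taylor's formula for $\varphi$ and for $\ln\varphi$ then gives all the estimates we need. The whole proof consists of Lemma 4 and Theorem 5, and it replaces $\mu$ by

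$$
\tfrac12\left[\gamma\epsilon^2+(1-\gamma)\epsilon_0^2\right]\le\tfrac12\mu .
$$

The remaining sections are not needed for the proof. They settle the other readings of the statement and identify the value of $\gamma$ that may be used for the Laplace mechanism.

## 2. Background

We write $x\sim y$ for neighbouring datasets. This relation is symmetric. A mechanism $\mathcal M$ assigns to each dataset $x$ a probability distribution $\mathcal M(x)$ on a measurable space of outputs. The *$n$-fold composition* of $\mathcal M^1,\dots,\mathcal M^n$ runs them independently on the same dataset and releases all the outputs.

**Definition 1 [Differential Privacy (Dwork and Roth, 2014).]** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if, whenever $x\sim y$, the distributions $P=\mathcal M(x)$ and $Q=\mathcal M(y)$ satisfy
$$
P(Z)\le e^{\epsilon}Q(Z)+\delta
$$
for every event $Z$. We omit $\delta$ when it is zero.

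**Definition 2 [Privacy Loss.]** For an $\epsilon_0$-differentially private mechanism, and $P,Q$ as above, the privacy loss of the ordered pair $(x,y)$ is $\mathcal C=\ln(dP/dQ)$.

Since $e^{-\epsilon_0}Q\le P\le e^{\epsilon_0}Q$, the loss exists and we may take $|\mathcal C|\le\epsilon_0$ everywhere. The loss of $(y,x)$ is $-\mathcal C$. For every bounded measurable $g$,

$$
\mathbb E_P\big[g\,e^{-\mathcal C}\big]=\mathbb E_Q[g].
\tag{2}
$$

## 3. Privacy at Risk: A Bound on the Second Moment

**Definition 3 [Privacy at Risk (after Dandekar et al., 2020).]** Let $\epsilon\ge0$ and $\gamma\in[0,1]$. An $\epsilon_0$-differentially private mechanism satisfies $(\epsilon,\gamma)$-privacy at risk if, for every ordered pair $x\sim y$,
$$
P(|\mathcal C|\le\epsilon)\ge\gamma .
$$

**Remark on $\gamma$.** Here $\gamma$ is a confidence level. It has this meaning in the original proof of Theorem 9, in the comparison with advanced composition at $\gamma=0$, in the cost model and in Appendix A of Dandekar et al. As in that proof, the condition applies to each fixed pair of datasets, and the loss is evaluated at the realised output. Their Definition 6 instead prints $\gamma$ as a bound on the probability of the complementary event, and also lets the datasets be random. We treat both variants in Section 3.2.

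### 3.1 Composition theorem

Throughout, $\epsilon_0>0$ and
$$
v=\gamma\epsilon^2+(1-\gamma)\epsilon_0^2 .
$$
Under Definition 3, $\mathcal C^2$ is always at most $\epsilon_0^2$, and it is at most $\epsilon^2$ with $P$-probability at least $\gamma$. The same is true under $Q$, by the definition applied to $(y,x)$. Hence

$$
\mathbb E_P[\mathcal C^2]\le v,\qquad \mathbb E_Q[\mathcal C^2]\le v .
\tag{3}
$$

This includes the case $\epsilon>\epsilon_0$, where $v\ge\epsilon_0^2$. We make no other use of privacy at risk.

**Lemma 4.** *For a mechanism as in Definition 3 and any $x\sim y$, the function $\varphi(\lambda)=\mathbb E_P[e^{\lambda\mathcal C}]$ satisfies*
$$
\ln\varphi(\lambda)\le\frac{\lambda v}{2}+\frac{\lambda^2\epsilon_0^2}{2}\qquad\text{for all }\lambda\ge0 .
$$

**Proof.** As $\mathcal C$ is bounded, we may differentiate under the expectation. Thus $\varphi''(\lambda)=\mathbb E_P[\mathcal C^2e^{\lambda\mathcal C}]$, which is convex in $\lambda$. By (2) and (3), we have $\varphi=1$ and $\varphi''\le v$ at both $-1$ and $0$. Therefore
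$$
\varphi''\le v\ \text{ on }[-1,0],
\qquad
(\ln\varphi)''\le\frac{\varphi''}{\varphi}\le\epsilon_0^2\ \text{ on }\mathbb R .
$$
Taylor's formula at $0$, applied to $\varphi$ and to $\ln\varphi$, gives
$$
1=\varphi(-1)\le1-\varphi'(0)+\frac v2,
\qquad
\ln\varphi(\lambda)\le\lambda\varphi'(0)+\frac{\lambda^2\epsilon_0^2}{2}.
$$
The first inequality says that $\varphi'(0)\le v/2$. Substitute this into the second. ∎

**Theorem 5.** *Let $\delta\in(0,1]$. The $n$-fold composition of $\epsilon_0$-differentially private mechanisms that satisfy $(\epsilon,\gamma)$-privacy at risk is $(\epsilon',\delta)$-differentially private for*
$$
\epsilon'=\epsilon_0\sqrt{2n\ln\tfrac1\delta}+\frac{nv}{2}.
$$
*In particular, this holds for the larger value of $\epsilon'$ in (1).*

**Proof.** Fix $x\sim y$, and let $\mathbf P,\mathbf Q$ be the two product distributions of the outputs. Their privacy loss is the sum $L=\sum_i\mathcal C^i$ of the individual losses. For $\lambda\ge0$,
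$$
1\le e^{\epsilon'-L}+e^{\lambda(L-\epsilon')},
$$
because one of the two exponents is non-negative. Integrate over an event $Z$ with respect to $\mathbf P$ and use (2):
$$
\mathbf P(Z)\le e^{\epsilon'}\mathbf Q(Z)+e^{-\lambda\epsilon'}\,\mathbb E_{\mathbf P}[e^{\lambda L}].
$$
Put $t=\epsilon_0\sqrt{2n\ln(1/\delta)}$. By independence and Lemma 4, the last term is at most $\exp(n\lambda^2\epsilon_0^2/2-\lambda t)$. For $\lambda=t/(n\epsilon_0^2)$, this equals $\delta$.

Finally, $s^2\le s(e^s-1)$ for $s\ge0$. Hence $v\le\mu$, which gives (1). ∎

The proof also covers adaptive composition on standard Borel output spaces, provided each mechanism satisfies the hypotheses for every value of the earlier outputs. In that case $L$ is the sum of the conditional losses. We obtain the same bound on $\mathbb E_{\mathbf P}[e^{\lambda L}]$ by integrating out the outputs from last to first and applying Lemma 4 each time.

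### 3.2 Scope of the hypothesis

**Reading $\gamma$ as a failure probability.** The factor of two gained in Theorem 5 is enough to prove the statement under the printed convention for every $\gamma$ for which it is true. The proof is in Appendix A.

**Proposition 6.** *Fix $\gamma\in[0,1]$, and replace the condition in Definition 3 by $P(|\mathcal C|>\epsilon)\le\gamma$. Then the guarantee (1) holds for all such mechanisms and all $\epsilon_0,\epsilon>0$, $\delta\in(0,1)$ and $n\ge1$ if and only if $\gamma\le2/3$.*

**Averaging over datasets.** The conclusion of the theorem concerns every pair of neighbours, and the hypothesis must do so too. Appendix A shows that (1) fails if the confidence $\gamma$ holds only on average over a uniformly random pair.

**The mixture step.** The original proof represents a mechanism as one that runs an $\epsilon$-differentially private mechanism with probability $\gamma$, and an $\epsilon_0$-differentially private mechanism otherwise, where $\epsilon\le\epsilon_0$. Theorem 5 covers all such mixtures. Indeed, disclosing the choice gives a mechanism that satisfies Definition 3, and hiding it again only restricts the events $Z$.

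However, Definition 3 does not imply this representation. Take two datasets and two outputs, with
$$
P=(\tfrac12,\tfrac12),\qquad Q=(\tfrac14,\tfrac34).
$$
The definition holds with $\epsilon_0=\ln2$, $\epsilon=\ln\frac32$ and $\gamma=\frac12$. Suppose that $P=\frac12(P_1+P_0)$ and $Q=\frac12(Q_1+Q_0)$, where $(P_1,Q_1)$ is $\epsilon$-differentially private and $(P_0,Q_0)$ is $\epsilon_0$-differentially private.

At the first output, $P=2Q$, whereas $P_1\le\frac32Q_1$ and $P_0\le2Q_0$. This forces $P_1=Q_1=0$ there. Then $P_0=(1,0)$ and $Q_0=(\frac12,\frac12)$, which contradicts $Q_0\le 2P_0$.

## 4. Privacy at Risk for the Laplace Mechanism

To apply Theorem 5, one needs a valid confidence level. For a real-valued query $f$ with sensitivity $\Delta_f=\max_{x\sim y}|f(x)-f(y)|>0$, the Laplace mechanism adds noise with density proportional to $e^{-\epsilon_0|z|/\Delta_f}$. The distribution of its privacy loss is known (see Sommer et al., 2019) and yields the following value. Appendix B contains the calculation.

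**Proposition 7.** *For $0\le\epsilon<\epsilon_0$, the largest $\gamma$ for which this mechanism satisfies $(\epsilon,\gamma)$-privacy at risk is*
$$
\gamma=e^{-\epsilon_0/2}\sinh(\epsilon/2).
$$

Theorem 12 of Dandekar et al. (2020) gives $(1-e^{-\epsilon})/(1-e^{-\epsilon_0})$ for this case. That value is incorrect under either meaning of $\gamma$. As $\epsilon\uparrow\epsilon_0$ it tends to $1$, although the confidence stays below $1/2$. As $\epsilon\downarrow0$ it tends to $0$, although the failure probability tends to $1$. Their derivation treats $|f(x)-z|$ and $|f(y)-z|$ as independent, whereas both are determined by the same output $z$. Theorem 5 does not depend on that formula.

## 5. Related Work

**Privacy at risk.** The notion and the bound (1) are due to Dandekar et al. (2020), whose numbering we use. For a fixed pair of datasets, the condition is a form of the probabilistic differential privacy of Machanavajjhala et al. (2008). As we recall it, the journal version (Dandekar et al., 2021) states the theorem with the linear term $nv/2$. We have not checked this against its text, and we claim no priority for that constant. We know of no other proof of the theorem.

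**Composition theorem.** The case $\gamma=0$ of (1) is the advanced composition theorem of Dwork et al. (2010). The case $\gamma=0$ of Theorem 5 follows from Bun and Steinke (2016). The argument closest to ours is that of Steinke (2022, Section 4.1), which combines Hoeffding's lemma with the identity $\varphi(-1)=1$. We take the use of the point $-1$ from there. Another short route reduces the loss to two values before applying Hoeffding's lemma; see, for instance, Fitzsimons (2026, Lemma A.1).

Both routes bound the mean loss through the range of the loss, so they give no dependence on $\gamma$. Our change is to expand $\varphi$ itself on $[-1,0]$. Its second derivative is controlled by the two endpoints, which is exactly where privacy at risk gives information. This one step replaces both the mixture and the lemma on the mean loss.

**Standard ingredients.** Bounding $(\ln\varphi)''$ is the textbook method for the lemma of Hoeffding (1963); see Boucheron et al. (2013, Chapter 2). The passage from exponential moments to differential privacy appears in Abadi et al. (2016) and Bun and Steinke (2016). Comparisons between relative entropy and the second moment of a log-likelihood ratio go back at least to Barron and Sheu (1991).

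**Exact composition.** Kairouz et al. (2015) determine the optimal composition under one differential privacy constraint. Cadir et al. (2026) do so for two simultaneous constraints, where a mixture of randomised responses is extremal. These results use hypothesis testing and start from different assumptions than Definition 3.

## 6. Conclusion and Future Works

The composition theorem for privacy at risk needs only two facts about the privacy loss: it is bounded, and its second moment is at most $v$ under both datasets. Two Taylor expansions turn these facts into the theorem, with a smaller linear term. We have not determined the optimal guarantee under Definition 3 for a fixed number of evaluations, and we leave this for future work.

## Appendix A. Proof of Proposition 6 (Section 3.2)

The counterexamples rest on the standard fact that the linear term cannot be smaller than the mean loss.

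**Lemma 8.** *Suppose that an $\epsilon_0$-differentially private mechanism has $\mathbb E_P[\mathcal C]>\mu$ for some $x\sim y$. Then, for each $\delta\in(0,1)$ and all large $n$, the composition of $n$ copies violates the guarantee (1).*

**Proof.** Choose $a$ with $\mu<a<\mathbb E_P[\mathcal C]$, and let $Z=\{L>na\}$ in the notation of Theorem 5. By the law of large numbers, $\mathbf P(Z)\to1$. By (2), $e^{\epsilon'}\mathbf Q(Z)\le e^{\epsilon'-na}\to0$. ∎

*Randomised response* reports a bit correctly with probability $e^{\epsilon_0}/(1+e^{\epsilon_0})$ and flips it otherwise. Its loss is $\pm\epsilon_0$, with mean $\epsilon_0\tanh(\epsilon_0/2)$.

**Proof of Proposition 6.** Let $\gamma\le2/3$. If $\epsilon\ge\epsilon_0$, apply Theorem 5 with confidence $0$ and note that $\epsilon_0^2/2\le\mu$. Otherwise, apply it with confidence $1-\gamma$. It suffices to check that
$$
\tfrac12\left[(1-\gamma)\epsilon^2+\gamma\epsilon_0^2\right]\le\gamma\epsilon^2+(1-\gamma)\epsilon_0^2,
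$$
since the right side is at most $\mu$. Both sides are affine in $\epsilon^2\in[0,\epsilon_0^2]$. The inequality is clear at $\epsilon=\epsilon_0$. At $\epsilon=0$ it reads $\gamma/2\le1-\gamma$, which holds.

Now let $\gamma>2/3$. On a one-bit dataset, run randomised response with probability $\gamma$, and otherwise output a fixed third symbol. This mechanism is $\epsilon_0$-differentially private and has $P(|\mathcal C|>\epsilon)\le\gamma$ for every $\epsilon>0$. As $\epsilon_0\to0$,
$$
\frac{\mathbb E_P[\mathcal C]}{\epsilon_0^2}=\frac{\gamma\tanh(\epsilon_0/2)}{\epsilon_0}\to\frac\gamma2,
\qquad
\frac{(1-\gamma)\epsilon_0(e^{\epsilon_0}-1)}{\epsilon_0^2}\to1-\gamma<\frac\gamma2 .
$$
Choosing first $\epsilon_0$ and then $\epsilon$ small enough gives $\mathbb E_P[\mathcal C]>\mu$, and Lemma 8 applies. ∎

**Averaging over datasets.** Take the one-record datasets $1,\dots,N$, any two of which are neighbours. Apply randomised response to the indicator of $x=1$. For a uniformly random pair of distinct datasets, the loss is zero with probability $\gamma=1-2/N$. With $\epsilon_0$ fixed, $\mu\to0$ as $N\to\infty$ and $\epsilon\to0$. The pair $(1,2)$ still has mean loss $\epsilon_0\tanh(\epsilon_0/2)$, so (1) fails by Lemma 8.

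## Appendix B. Proof of Proposition 7 (Section 4)

Fix $x\sim y$ and put $d=\epsilon_0|f(x)-f(y)|/\Delta_f\le\epsilon_0$. After an affine change of the output, $P$ and $Q$ have densities $\frac12e^{-|z|}$ and $\frac12e^{-|z-d|}$. The loss $\mathcal C(z)=|z-d|-|z|$ equals $d$ for $z\le0$, equals $d-2z$ on $[0,d]$, and equals $-d$ for $z\ge d$.

If $d\le\epsilon$, then $P(|\mathcal C|\le\epsilon)=1$. Otherwise,
$$
P(|\mathcal C|\le\epsilon)=\int_{(d-\epsilon)/2}^{(d+\epsilon)/2}\tfrac12e^{-z}\,dz=e^{-d/2}\sinh(\epsilon/2).
$$
This is smallest at $d=\epsilon_0$, which occurs for a pair attaining the sensitivity. ∎
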